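\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Constant-Size ReLU Networks under a Neural Tangent Margin\\
via Influence-Ordered Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of $n$ points with neural tangent margin $\gamma$ can be fitted by
$O(\gamma^{-2}\log n)$ ReLU units. We determine when the dependence on $n$ is
necessary. It disappears if the units have biases and their directions are
learned: two hidden layers with $O(\gamma^{-2}\log^9(1/\gamma))$ units fit
every such sample, whatever its size and dimension, and $\Omega(\gamma^{-2})$
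units are needed at any depth. The upper bound follows from a dimension-free
uniform approximation theorem for the unit ball of the tangent kernel space.
Its proof orders the input directions by influence, so that the variance of a
random unit falls in proportion to the dimension that the unit reads. If
either ingredient is withheld, the logarithm returns. For $n$ at least a fixed
power of $1/\gamma$, the worst-case size is $\Theta(\gamma^{-2}\log n)$ both
for bias-free networks of arbitrary depth and for linearised networks with
frozen Gaussian directions and free biases. With biases and a single learned
hidden layer the size is again independent of $n$, and we leave its exponent
between two and three.
\end{abstract}

\section{Introduction}

The neural tangent kernel reduces the training of a wide network to linear
classification with random features \citep{jacot2018}. A standard assumption
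in this theory is that the data are separated with margin $\gamma$ at infinite
width \citep{nitanda2019}. Under it, \citet{ji2020} proved that gradient
descent fits $n$ points at width $\gamma^{-8}$ times a polylogarithmic factor,
and \citet{munteanu2022} reduced the width to $O(\gamma^{-2}\log n)$. The
logarithm comes from a union bound over the sample. A uniform bound over the
sphere replaces it by the input dimension \citep{jtx2020}. A kernel perceptron
needs neither quantity, since it stops after $O(\gamma^{-2})$ updates. Must a
network with about $\gamma^{-2}$ units nevertheless grow as more data with the
same margin arrive?

The lower bounds known to us do not answer this question.
\citet{munteanu2022} show that one hidden layer needs $\Omega(\gamma^{-1})$
units and that its linearisation needs $\Omega(\gamma^{-1}\log n)$, improving
the bound $\Omega(\gamma^{-1/2})$ of \citet{ji2020}. Their example has $n$ of
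order $1/\gamma$, so it exhibits no growth at a fixed margin. They reach
$\Omega(\gamma^{-2}\log n)$ only for one particular Monte Carlo choice of
coefficients, and ask whether better choices exist.

The answer depends on two features of the model. With biases and learned
directions, two hidden layers of $O(\gamma^{-2}\log^9(1/\gamma))$ units
suffice for every $n$ and every dimension, and the exponent two is optimal at
every depth (Theorems~\ref{thm:approx} and~\ref{thm:bias}). Without biases,
$\Omega(\gamma^{-2}\log n)$ units are necessary, whatever the depth, the
weights or the training algorithm (Theorem~\ref{thm:nobias}). The networks of
\citet{munteanu2022} have no biases, so their upper bound is optimal up to a
constant factor. The same lower bound holds when biases are allowed but the
directions that determine the activations stay at their random initial values
(Theorem~\ref{thm:frozen}).

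The upper bound rests on a balance between variance and dimension. An average
of $N$ random threshold features, each of variance $\tau$ and each reading the
same $k$-dimensional subspace, has uniform error about $\sqrt{k\tau/N}$. We
build nested subspaces from the most influential directions of the target and
telescope the target along them. The increment at dimension $k$ has a random
representation whose variance is about $1/k$, and the dimension cancels.

Several ingredients are classical. The sampling step is Maurey's argument, as
used by \citet{barron1993}, applied to a variant of random Fourier features
\citep{rahimi2007}. Selecting influential variables, and bounding their number
by a potential, are familiar from \citet{friedgut1998} and \citet{frieze1999}.
Using one layer to compute a squared norm is the device of \citet{eldan2016}.
A size bound free of $n$, with the weaker exponent three, follows from the
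perceptron argument of \citet{novikoff1962}, and we include it. Approximating
each of its ridge functions in the manner of \citet{yarotsky2017} would lower
the count, but at a depth that grows with $1/\gamma$. The point of
Theorem~\ref{thm:approx} is that two hidden layers already give the optimal
exponent.

The hard instances also have antecedents. The bias-free one is a projective
form of the concentric spheres of \citet{gilmer2018}. Its analysis uses the
fact that a few linear measurements cannot determine a norm accurately, as in
lower bounds for Johnson--Lindenstrauss maps \citep{kane2011}. The instance for
frozen directions is a small-margin version of the noisy XOR of
\citet{wei2019}. There we reweight the data distribution until every tangent
feature is exactly uncorrelated with the label, which is a population form of
moment calibration \citep{deville1992}.

Section~\ref{sec:framework} defines the models and collects two sampling
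tools. Section~\ref{sec:main} proves the approximation theorem and then treats
the three models in turn. Section~\ref{sec:discussion} states what remains
open. The auxiliary lemmas for the lower bounds are proved in the Appendix.

\section{Framework}
\label{sec:framework}

Throughout, $C$ and $c$ denote positive absolute constants that may change
from line to line, $|\cdot|$ is the Euclidean or Frobenius norm, and $P_U$ is
the orthogonal projection onto $U$. We assume that $\gamma$ is at most a small
absolute constant.

\subsection{Tangent margin and network models}

For $w\sim N(0,I_d)$, a measurable $v:\R^d\to\R^d$ and a unit vector $x$, put
\[
f_v(x)=\E\bigl[\langle v(w),x\rangle\one\{\langle w,x\rangle>0\}\bigr].
\]
A set of pairs $(x,y)$ with $|x|=1$ and $y=\pm1$ has \emph{margin $\gamma$} if
some $v$ with $\sup_w|v(w)|\le1$ satisfies $yf_v(x)\ge\gamma$ on the whole
set. This is Assumption~2.1 of \citet{ji2020}. A function $g$ \emph{fits} the
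set if $yg(x)>0$ on it. Our examples use the Gaussian identity
\begin{equation}
\E\bigl[\operatorname{sign}(w_i)\one\{\langle w,x\rangle>0\}\bigr]
=\pi^{-1}\arcsin x_i .
\label{eq:arcsin}
\end{equation}

A \emph{network of size $m$} is an acyclic circuit with $m$ ReLU units
$t\mapsto[t]_+$. The input of each unit, and the output of the circuit, are
affine functions of $x$ and of earlier units. The network is \emph{bias-free}
if all these affine functions are linear. Our lower bounds allow any wiring,
while our constructions are ordinary layered networks. A network of size $m$
depends on $x$ only through $m+1$ linear forms.

The \emph{frozen-direction model of width $m$} draws independent
$w_1,\ldots,w_m\sim N(0,I_d)$ and consists of all functions
\begin{equation}
g(x)=c_0+\sum_{j=1}^m\bigl(c_j+\langle u_j,x\rangle\bigr)
\one\{\langle w_j,x\rangle+b_j>0\}.
\label{eq:frozen}
\end{equation}
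The parameters $c_j,u_j,b_j$ are unrestricted and may depend on the directions
and the data. This class contains the linearisation, in all parameters, of a
network with one hidden layer initialised at these directions.

The known upper bound is short. Take $c_j=b_j=0$ and $u_j=v(w_j)$. By
Hoeffding's inequality, each point is misclassified with probability at most
$e^{-\gamma^2m/2}$. Hence width $\lceil2\gamma^{-2}\log(10n)\rceil$ fits $n$
points with probability at least $0.9$ \citep{ji2020}. The identity
\begin{equation}
[K\ell+t]_+-[K\ell]_+=t\int_0^1\one\{K\ell+st>0\}\,ds,
\label{eq:gate}
\end{equation}
with $K$ large, turns this function into a bias-free network of size $2m$ with
the same values on the sample.

\subsection{Power series on the ball}

The features $x\one\{\langle w,x\rangle>0\}$ have kernel
$\kappa(\langle x,x'\rangle)$, where
\[
\kappa(t)=\frac t4+\frac{t\arcsin t}{2\pi}=\sum_{p\ge0}\kappa_pt^p,
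\qquad 0\le\kappa_p\le(p+1)^{-3/2}.
\]
For a series $f(x)=\sum_p\langle T_p,x^{\otimes p}\rangle
=\sum_\alpha c_\alpha x^\alpha$ with symmetric tensors $T_p$, define
\begin{equation}
\|f\|^2=\sum_p(p+1)^{3/2}|T_p|^2=\sum_\alpha\mu_\alpha,
\qquad
\mu_\alpha=(|\alpha|+1)^{3/2}\frac{\alpha!}{|\alpha|!}\,c_\alpha^2,
\label{eq:norm}
\end{equation}
where $|\alpha|$ is the total degree. This norm does not depend on the
orthonormal coordinates, and a series of finite norm converges uniformly on
the closed unit ball. The map $x\mapsto(\sqrt{\kappa_p}\,x^{\otimes p})_p$ is
another feature map for $\kappa$. Consequently every function in the unit ball
of the reproducing kernel space of $\kappa$ is the restriction to the sphere
of a series with $\|f\|\le1$. This applies to $f_v$ whenever
$\E|v(w)|^2\le1$.

\subsection{From distributions to finite samples}

We prove lower bounds for distributions and then sample from them. Let
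$m,d\ge2$, and let $\mathcal G$ be a class of networks of size $m$, or the
class \eqref{eq:frozen} with given directions.

\begin{lemma}[Hard samples]
\label{lem:sample}
Suppose that $P(yg(x)\le0)\ge\eps$ for every $g\in\mathcal G$, and let
$n\ge8/\eps$. The probability that some $g\in\mathcal G$ fits $n$ independent
draws from $P$ is at most $2(2n)^V2^{-\eps n/2}$, where $V=(md)^C$.
\end{lemma}

\begin{proof}
The double-sample inequality of \citet{blumer1989} gives the bound
$2\Pi\,2^{-\eps n/2}$, where $\Pi$ is the largest number of error patterns on
$2n$ points. Networks of size $m$ lie in one fully connected acyclic
architecture, whose VC dimension is at most $C$ times the number of parameters
times the number of units \citep{bartlett2019}. Sauer's lemma, applied to $g$
and to $-g$, gives $\Pi\le(2n)^V$. In \eqref{eq:frozen} the biases produce at
most $(2n+1)^m$ activation patterns, and for each pattern $g$ is linear in
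$m(d+1)+1$ parameters. The same bound follows.
\end{proof}

We shall twice use the lemma with
\begin{equation}
m=\lfloor c_*\gamma^{-2}\log n\rfloor,\qquad d\le Cm^2,\qquad
\eps=\gamma^Ce^{-C\gamma^2m},\qquad n\ge\gamma^{-C_*}.
\label{eq:regime}
\end{equation}
Choose $c_*$ so small that $e^{-C\gamma^2m}\ge n^{-1/4}$. Then choose $C_*$ so
large that $m\ge\gamma^{-2}$, $\eps\ge n^{-1/2}$, $V\le n^{1/4}$, and the
probability in Lemma~\ref{lem:sample} is below $0.01$.

The next comparison, of the type studied by \citet{diaconis1987}, is proved in
Appendix~\ref{app:sphere}.

\begin{lemma}[Spherical and Gaussian noise]
\label{lem:sphere}
Let $M\ge1$ and $D\ge CM^2$ be integers. Let $\zeta$ be uniform on the unit
sphere of $\R^D$ and $\xi\sim N(0,I_D)$. If membership of a Borel set $A$
depends only on $M$ linear forms, then
$P(\zeta\in A)\ge\frac12\{P(\xi/\sqrt D\in A)-e^{-M}\}$.
\end{lemma}

\section{Main result}
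\label{sec:main}

\subsection{Influence-ordered approximation}

Let $\eps>0$ be small, and put $L=\log(1/\eps)$ and $i_*=\lceil
C\eps^{-2}\rceil$. If $\|f\|\le1$, the Cauchy--Schwarz inequality shows that
discarding the degrees $p\ge i_*^2$ changes $f$ by at most $\eps/3$ on the
ball. We therefore take $f$ to be a polynomial of degree below $i_*^2$ with
$\|f\|\le1$.

Let $U$ be a subspace and $e\perp U$ a unit vector. Choose orthonormal
coordinates adapted to $U\oplus U^\perp$, with $e$ as the first basis vector,
and let $j(\alpha)$ be the degree of $x^\alpha$ in the variables of $U^\perp$.
The \emph{influence} of $e$ given $U$ is
\[
\operatorname{Inf}_U(e)=\sum_{\alpha:\,j(\alpha)\ge1}
\mu_\alpha\frac{\alpha_1}{j(\alpha)}\le1 .
\]
It does not depend on the remaining basis vectors, because it is determined by
the norms of the parts of $f$ with given degrees in $U^\perp$ and in $e$.
Dividing by $j(\alpha)$ makes the next bound logarithmic in the degree.

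\begin{lemma}[Influence-ordered subspaces]
\label{lem:flag}
There are subspaces $\{0\}=U_0\subseteq U_1\subseteq\cdots$ such that
$\dim U_l\le CL2^l$ and $\operatorname{Inf}_{U_l}(e)\le2^{-l}$ for every unit
vector $e\perp U_l$.
\end{lemma}

\begin{proof}
Let $H_j=1+\cdots+1/j$, $H_0=0$ and
$\Psi(U)=\sum_\alpha\mu_\alpha H_{j(\alpha)}$. This quantity depends only on
$U$ and lies in $[0,CL]$. Since $H_j-H_{j-\alpha_1}\ge\alpha_1/j$, adjoining
$e$ to $U$ lowers $\Psi$ by at least $\operatorname{Inf}_U(e)$. To pass from
$U_{l-1}$ to $U_l$, adjoin vectors of current influence above $2^{-l}$, one at
a time, until none remains. Every vector adjoined up to this stage has lowered
$\Psi$ by more than $2^{-l}$.
\end{proof}

We now represent an increment of $f$ by one random gated linear function. Fix
$U\subsetneq U'$, let $Z=U'\cap U^\perp$, and for $|x|\le1$ write
\[
x'=P_{U'}x,\qquad z=P_Zx,\qquad \sigma=1-|P_Ux|^2,\qquad \sigma'=1-|x'|^2 .
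\]
Draw $i\in\{1,\ldots,i_*\}$ with probability proportional to $i^{-2}$.
Independently draw $J$ uniformly from the numbers $1,2,4,\ldots$ below
$i_*^2$. The pair has probability $p_{iJ}\ge c/(i^2L)$. Given the pair, put
\[
q=i^2,\qquad \lambda=\frac1{4J},\qquad \Sigma=q\{P_U+(1-\lambda)P_Z\},
\]
and draw $w\sim N(0,\Sigma)$ in $U'$. Independently, let $\varphi$ be uniform
on $[0,2\pi]$ and let $Y$ be exponential with mean $2$. Define
\begin{equation}
R(x)=q-\langle x',\Sigma x'\rangle=q\{(1-\lambda)\sigma'+\lambda\sigma\}
\ge q\lambda|z|^2 .
\label{eq:R}
\end{equation}

\begin{proposition}[Low-variance increments]
\label{prop:increment}
Suppose that $\operatorname{Inf}_U(e)\le\tau$ for all unit $e\perp U$. There
is a random vector $a=a(i,J,w,\varphi)\in Z$ with
$\E\langle a,e\rangle^2\le CL\tau$ for all unit $e$, such that
\[
X(x)=\sqrt{q\lambda}\,\langle a,z\rangle\,
\one\{R(x)<Y\}\,\one\{\cos(\langle w,x'\rangle+\varphi)>0\}
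\]
satisfies $\E X(x)=f(P_{U'}x)-f(P_Ux)$ and $\E X(x)^2\le CL\tau$ whenever
$|x|\le1$.
\end{proposition}

\begin{proof}
Let $f_{ij}$ be the part of $f$, restricted to $U'$, that has total degree in
$[(i-1)^2,i^2)$ and degree $j$ in $z$. Put
$G_{iJ}=\sum_{J\le j<2J}j^{-1}\nabla_zf_{ij}$. Euler's identity gives
\begin{equation}
f(P_{U'}x)-f(P_Ux)=\sum_{i,J}\langle G_{iJ}(x'),z\rangle .
\label{eq:euler}
\end{equation}

Fix $(i,J)$ and orthonormal coordinates adapted to $U\oplus Z$, so that
$\Sigma=\operatorname{diag}(s)$. For a real polynomial
$F=\sum_\beta b_\beta x^\beta$ on $U'$, define
\[
V_F(w)=\sum_\beta b_\beta(-\iota)^{|\beta|}s^{-\beta/2}
\operatorname{He}_\beta(\Sigma^{-1/2}w),\qquad \iota=\sqrt{-1},
\]
where $\operatorname{He}_\beta$ are the probabilists' Hermite polynomials.
Gaussian integration by parts and orthogonality give
\[
\E\bigl[V_F(w)e^{\iota\langle w,x'\rangle}\bigr]
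=F(x')e^{-\langle x',\Sigma x'\rangle/2},
\qquad
\E|V_F|^2=\sum_\beta b_\beta^2\,\beta!\,s^{-\beta}.
\]
The first identity determines $V_F$, so the linear map $F\mapsto V_F$ does not
depend on the coordinates. Apply it to each component of $G_{iJ}$, call the
resulting vector $V$, and put $v=\pi\operatorname{Re}(Ve^{-\iota\varphi})$.
Since $\E[e^{-\iota\varphi}\one\{\cos(t+\varphi)>0\}]=e^{\iota t}/\pi$, we
obtain
\[
\langle G_{iJ}(x'),z\rangle=e^{q/2}e^{-R(x)/2}\,
\E\bigl[\langle v,z\rangle\one\{\cos(\langle w,x'\rangle+\varphi)>0\}
\mid i,J\bigr].
\]
Set $a=e^{q/2}v/(p_{iJ}\sqrt{q\lambda})$. As $P(Y>t)=e^{-t/2}$, equation
\eqref{eq:euler} gives the mean of $X(x)$.

Take a unit vector $e\in Z$ as the first basis vector. Below, $\alpha$ runs
over the monomials that enter $G_{iJ}$, with $p=|\alpha|$ and $j=j(\alpha)$.
Then $\langle G_{iJ},e\rangle=\sum_\alpha(\alpha_1/j)c_\alpha x^{\alpha-e_1}$,
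and \eqref{eq:norm} yields
\[
e^q\,\E[\langle v,e\rangle^2\mid i,J]
\le\pi^2q\sum_\alpha\mu_\alpha\frac{\alpha_1}{j^2}\cdot
\frac{e^qp!}{q^p}\cdot(p+1)^{-3/2}(1-\lambda)^{1-j}.
\]
We have $(1-\lambda)^{1-j}\le2$ because $j<2J$, and $(p+1)^{-3/2}\le Ci^{-3}$.
Moreover $e^qp!/q^p\le Ci$. Indeed, this holds at $p=q$ by Stirling's formula,
and lowering $p$ to $(i-1)^2$ costs a factor of at most
$(1-1/i)^{-4i}\le4^4$ when $i\ge2$; the case $i=1$ is immediate. Finally
$1/\lambda\le4j$. Therefore
\[
\E\langle a,e\rangle^2
\le\sum_{i,J}\frac{C}{i^2p_{iJ}}\sum_\alpha\mu_\alpha\frac{\alpha_1}j
\le CL\operatorname{Inf}_U(e).
\]
For $z\ne0$, averaging over $Y$ and using \eqref{eq:R} gives
$\E X(x)^2\le\sup_{t\ge0}(te^{-t/2})\,\E\langle a,z/|z|\rangle^2\le CL\tau$.
\end{proof}

\begin{theorem}[Dimension-free uniform approximation]
\label{thm:approx}
Let $d\ge1$, $\|f\|\le1$ and $0<\eps\le1/3$. There is a network $g$ with two
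hidden layers and size at most $C\eps^{-2}\log^9(1/\eps)$ such that
$\sup_{|x|\le1}|f(x)-g(x)|\le\eps$.
\end{theorem}

\begin{proof}
Put $N=\lceil C_0L^6\eps^{-2}\rceil$, where $C_0$ is a large constant fixed at
the end. Decreasing $\eps$ by a constant factor if necessary, we may assume
$N\le\eps^{-3}$. The constants in the error bounds below then do not depend
on $C_0$. Truncate the degree as above and take the subspaces of
Lemma~\ref{lem:flag}. Proposition~\ref{prop:increment} with $U'=\R^d$ gives
$|f(x)-f(P_{U_l}x)|\le C(L2^{-l})^{1/2}$. Let $l_*\le CL$ be the first level at
which this is at most $\eps/3$. It remains to approximate the increments in
\[
f(P_{U_{l_*}}x)=f(0)+\sum_{l<l_*}\{f(P_{U_{l+1}}x)-f(P_{U_l}x)\}.
\]
Fix $l<l_*$ with $U_l\ne U_{l+1}$, and use Proposition~\ref{prop:increment}
with $U=U_l$, $U'=U_{l+1}$ and $\tau=2^{-l}$. Write $k=\dim U'$. Then
\begin{equation}
k\tau\le CL,\qquad N\tau\ge1,\qquad \log k\le CL .
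\label{eq:balance}
\end{equation}

\emph{Squared norms.} Put $\delta=(N\tau)^{-2}$. Let $s(t)$ be the maximum of
zero and the tangents to $t^2$ at those points
$\pm\sqrt{\delta/(2k)}\,(1+\sqrt{\delta/2})^\nu$, $\nu=0,1,\ldots$, that lie
in $[-1,1]$. Then $0\le t^2-s(t)\le(\delta/2)(t^2+1/k)$ on $[-1,1]$, and $s$
has at most $CN\tau L$ pieces. Replacing the squared coordinates in $\sigma$
and $\sigma'$ by $s$ gives $\hat\sigma\in[\sigma,\sigma+\delta]$ and
$\hat\sigma'\in[\sigma',\sigma'+\delta]$. These are affine combinations of at
most $CkN\tau L\le CNL^2$ first-layer units. Substituting them in \eqref{eq:R}
defines $\hat R$ with $R\le\hat R\le R+q\delta$.

\emph{Truncation.} Let $\tilde a=a\one\{|a|^2\le N\tau\}$, and define
\begin{align*}
B(x)&=\sum_{\nu\in\mathbb Z,\ |\nu|\le6i\sqrt L}
\one\{|\langle w,x'\rangle+\varphi-2\pi\nu|<\pi/2\},\\
A(x)&=B(x)\one\{\hat R(x)<Y\le6L\},\qquad
\tilde X(x)=\sqrt{q\lambda}\,\langle\tilde a,z\rangle A(x).
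\end{align*}
For fixed $x$, either $\tilde X(x)=X(x)$, or $\tilde X(x)=0$ and one of four
events occurs. The event $|a|^2>N\tau$ has probability at most $CLk/N$, by
Markov's inequality. The events $Y>6L$ and
$|\langle w,x'\rangle|\ge6i\sqrt L$ each have probability at most
$\eps^3\le1/N$. The event $R<Y\le\hat R$ has probability at most
\[
\sum_ii^{-2}\min(1,i^2\delta)\le C\sqrt\delta=C/(N\tau).
\]
By \eqref{eq:balance} the total is at most $CL^2/(N\tau)$. The
Cauchy--Schwarz inequality now gives
\begin{equation}
|\E\tilde X(x)-\E X(x)|\le CL^{3/2}/\sqrt N .
\label{eq:bias}
\end{equation}

\emph{Sampling.} Take independent copies indexed by $t=1,\ldots,N$, and let
$S^2$ be the operator norm of $\sum_t\tilde a_t\tilde a_t^\top$. For
independent positive semidefinite $k\times k$ matrices $M_t$ of norm at most
$b$, the matrix Chernoff inequality states that
$\E\|\sum M_t\|_{\rm op}\le2\|\sum\E M_t\|_{\rm op}+b\log k$
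\citep[Theorem~5.1.1]{tropp2015}. Hence $\E S^2\le CLN\tau$.

Condition on the copies. The binary pattern $(A_t(x))_t$ is determined by the
position of $(x',\hat\sigma,\hat\sigma')\in\R^{k+2}$ relative to at most
$\eps^{-C}$ hyperplanes, so there are at most $e^{CkL}$ patterns. For each
pattern, let $\rho$ be the supremum of $|z|$ over the points that produce it,
and put $\theta_t=\rho\sqrt{q_t\lambda_t}\,A_t$. If $A_t(x)=1$, then
$q_t\lambda_t|z|^2\le6L$ by \eqref{eq:R}. Thus $0\le\theta_t\le\sqrt{6L}$. For
independent random signs $\chi_t$,
\[
\sup_x\Bigl|\sum_t\chi_t\tilde X_t(x)\Bigr|
\le\max_\theta\Bigl|\sum_t\chi_t\theta_t\tilde a_t\Bigr|
\le2\max_{\theta,e}\sum_t\chi_t\theta_t\langle\tilde a_t,e\rangle ,
\]
where $e$ runs over a $1/2$-net, with at most $5^k$ points, of the unit sphere
of $Z$. Each sum on the right is sub-Gaussian with variance parameter at most
$6LS^2$, so the expected maximum is at most $CL\sqrt k\,S$. Symmetrisation and
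\eqref{eq:balance} give
\begin{equation}
\E\sup_{|x|\le1}\Bigl|\frac1N\sum_t\tilde X_t(x)-\E\tilde X(x)\Bigr|
\le CL^{3/2}\sqrt{k\tau/N}\le CL^2/\sqrt N .
\label{eq:deviation}
\end{equation}
Also $\E\sum_ti_t\le CLN$. With probability at least $1/4$, this sum, $S$ and
the supremum in \eqref{eq:deviation} are all at most four times their means.
Given their normals, hyperplanes from distinct copies have independent offsets
with continuous distributions. Almost surely, therefore, no $k+3$ of them from
distinct copies have a common point. Fix a realisation with all these
properties.

\emph{Realisation by ReLU units.} Discard the copies with $Y_t>6L$. By
compactness there is $\beta\in(0,1)$ with the following property. For each
$x$, all but at most $k+2$ copies satisfy $|\hat R_t(x)-Y_t|>\beta$ and have
$\langle w_t,x'\rangle$ at distance greater than $\beta$ from every jump of
$B_t$. Call the other copies exceptional for $x$. Replace the jumps of $B_t$
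by linear ramps of width $\beta$. This gives $\hat B_t\in[0,1]$ and uses at
most $Ci_t\sqrt L$ first-layer units. A further $2k$ units pass $z$ to the
second layer. Put
\[
\ell_t=Y_t-\hat R_t-(Y_t+1)(1-\hat B_t),\qquad
r_t=\sqrt{q_t\lambda_t}\,\langle\tilde a_t,z\rangle ,
\]
and compute $[K\ell_t+r_t]_+-[K\ell_t]_+$ with two second-layer units, where
$K\beta>\max_{t,x}|r_t|$. By \eqref{eq:gate}, this equals $\tilde X_t(x)$
unless the copy is exceptional. In every case both quantities lie between $0$
and $r_t$, and both vanish if $\hat R_t\ge Y_t+\beta$. By \eqref{eq:R}, their
difference is at most $\sqrt{6L+1}\,|\langle\tilde a_t,z/|z|\rangle|$, and it
is zero if $z=0$. The exceptional copies thus change the average by at most
$C\sqrt{Lk}\,S/N\le CL^{3/2}/\sqrt N$.

Together with \eqref{eq:bias} and \eqref{eq:deviation}, this approximates one
increment within $CL^2/\sqrt N$ using $CNL^2$ units. Place the at most $CL$
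networks side by side and add $f(0)$ to the output. Their total error is at
most $CL^3/\sqrt N$, which is below $\eps/3$ for large $C_0$. Their total size
is at most $CNL^3\le C\eps^{-2}L^9$.
\end{proof}

\subsection{Networks with biases}

\begin{theorem}[Size independent of the sample]
\label{thm:bias}
Every labelled set with margin $\gamma$, finite or infinite and in any
dimension, is fitted by a network with two hidden layers and size
$C\gamma^{-2}\log^9(1/\gamma)$. It is also fitted by a network with one hidden
layer and size $C\gamma^{-3}$. Conversely, some finite sample with margin
$\gamma$ is not fitted by any network of size $c\gamma^{-2}$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:approx} applied to $f_v$ with
$\eps=\gamma/2$.

For the second, interpolate $\kappa$ linearly at the knots
$\pm\{1-(\nu/M)^4\}$, $0\le\nu\le M$. The function $\kappa$ is H\"older of
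order $1/2$ and $|\kappa''(t)|\le C(1-|t|)^{-3/2}$, so the error is at most
$CM^{-2}$. We thus obtain $\tilde\kappa$ with $C/\gamma$ pieces and
$|\tilde\kappa-\kappa|\le\gamma^2/4$. Start from $g=0$, and whenever some
$(x_t,y_t)$ has $y_tg(x_t)\le0$, add
$y_t\tilde\kappa(\langle x_t,\cdot\rangle)$ to $g$. Let $F_t$ be the same sum
after $t$ updates with $\kappa$ in place of $\tilde\kappa$. For
$t\le2\gamma^{-2}$ we have $y_tF_{t-1}(x_t)\le1/2$. Since $\kappa(1)=1/2$, the
squared kernel norm of $F_t$ is at most $3t/2$. Its kernel inner product with
$f_v$ is at least $t\gamma$. The process therefore stops after at most
$3\gamma^{-2}/2$ updates, with a network of size $C\gamma^{-3}$.

For the converse, let $k=\lfloor\gamma^{-2}/1250\rfloor$ and split $\R^{2k}$
into two coordinate blocks $E_+$ and $E_-$ of dimension $k$. Give the label
$y$ to the unit vectors with $|P_{E_y}x|^2\ge2/3$, and let $P$ be uniform on
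the labelled vectors. Take $v_i(w)=\pm\operatorname{sign}(w_i)/\sqrt{2k}$,
with the sign of the block that contains coordinate $i$. By \eqref{eq:arcsin}
and $t^2\le t\arcsin t\le\pi t^2/2$, the margin is at least
$(2/3-\pi/6)/(\pi\sqrt{2k})\ge\gamma$.

A network of size $k-2$ reads at most $k-1$ linear forms. Their common kernel
contains unit vectors $x_+\in E_+$ and $x_-\in E_-$. The reflection along
$x_+-x_-$ leaves the network unchanged and exchanges the caps
$\{\langle x,x_\pm\rangle\ge\sqrt{2/3}\}$, which have opposite labels. The
error is thus at least the measure of one cap, uniformly over the networks.
Lemma~\ref{lem:sample} with large $n$ gives the finite sample.
\end{proof}

The two upper bounds use only $\E|v(w)|^2\le1$. They therefore hold for the
ordinary kernel margin as well.

\subsection{Bias-free networks}

Without biases the sign of a network is invariant under scaling. To compare a
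coordinate with a constant, the network must compare it with $|x|$, and it has
only $m+1$ linear measurements from which to estimate that norm.

\begin{theorem}[Optimal size without biases]
\label{thm:nobias}
For every $n\ge\gamma^{-C}$ there is a sample of $n$ points with margin
$\gamma$, in dimension $O(\gamma^{-4}\log^2n)$, that no bias-free network of
size $c\gamma^{-2}\log n$ fits. The worst-case bias-free size is therefore
$\Theta(\gamma^{-2}\log n)$.
\end{theorem}

\begin{proof}
Let $m$ be as in \eqref{eq:regime}, $D=\lceil Cm^2\rceil$ and
$h=60\gamma\le1/2$. Draw $y$ uniformly from $\{\pm1\}$ and $\zeta$ uniformly
from the unit sphere of $\R^D$. Let $x$ be the unit vector proportional to
$(1,(1-yh)\zeta)$. For $v(w)=\frac23(\operatorname{sign}(w_1)-\frac12)e_1$,
identity \eqref{eq:arcsin} gives
\[
yf_v(x)=\frac{2x_1}{3\pi}\,y\Bigl(\frac\pi4-\arctan(1-yh)\Bigr)
\ge\frac{2}{3\pi\sqrt5}\cdot\frac h5\ge\gamma .
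\]

The sign of a bias-free network of size $m$ at $x$ is a function of the
projection of $(1-yh)\zeta$ onto a subspace of dimension $m+1$. Replace
$\zeta$ by $\xi/\sqrt D$ with $\xi\sim N(0,I_D)$. The network must then
distinguish the densities $p_\pm$ of $N(0,(1\mp h)^2I_{m+1})$. Any test has
average error at least
\[
\frac12\int\min(p_+,p_-)\ge\frac14\Bigl(\int\sqrt{p_+p_-}\Bigr)^2
=\frac14\Bigl(\frac{1-h^2}{1+h^2}\Bigr)^{m+1}\ge\frac14e^{-3h^2(m+1)} .
\]
Apply Lemma~\ref{lem:sphere} for each label, with $M$ a large multiple of $m$.
Every bias-free network of size $m$ then has error at least
$ce^{-C\gamma^2m}$ under the original distribution. Lemma~\ref{lem:sample} in
the regime \eqref{eq:regime} completes the proof.
\end{proof}

\subsection{Frozen directions}

One bias removes the preceding obstruction, since the label there is a
threshold of $x_1$. The model \eqref{eq:frozen} needs a different argument. We
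construct a distribution, close to the data distribution, under which every
function in the model has zero correlation with the label.

\begin{theorem}[Optimal width with frozen directions]
\label{thm:frozen}
For every $n\ge\gamma^{-C}$ there is a sample of $n$ points with margin
$\gamma$, in dimension $O(\gamma^{-4}\log^2n)$, with the following property.
With probability at least $0.9$ over the directions, no function
\eqref{eq:frozen} of width $c\gamma^{-2}\log n$ fits it. The worst-case width
with frozen directions is therefore $\Theta(\gamma^{-2}\log n)$.
\end{theorem}

\begin{proof}
Let $m$ be as in \eqref{eq:regime} and $D=\lceil Cm^2\rceil$. Let $r$ be a
small absolute constant and put $h=\pi\gamma/r^2$. For
$a\in\{\pm e_1,\pm e_2\}\subset\R^2$, let $a'$ denote $a$ with its two
coordinates exchanged. Consider the eight points
\begin{equation}
z=a+yha',\qquad y=\pm1,
\label{eq:eight}
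\end{equation}
with labels $y_z=y$. They satisfy $z_1z_2=y_zh$, $|z|^2=1+h^2$ and
$\sum_zy_z(1,z)=0$. Draw $z$ uniformly from them and $\zeta$ uniformly from
the unit sphere of $\R^D$. Put $x=(rz,s\zeta)$, where
$s^2=1-r^2(1+h^2)\ge1/2$. With $v(w)=\operatorname{sign}(w_2)e_1$, identity
\eqref{eq:arcsin} gives $y_zf_v(x)\ge r^2h/\pi=\gamma$.

Write $w_j=(\alpha_j,\beta_j)\in\R^2\times\R^D$ and $\delta_j=2r\alpha_j/s$.
Let $B$ have rows $\beta_j/\sqrt D$, and put $\Gamma=BB^\top$. Let $C_1$ be
the constant in Lemma~\ref{lem:calibrate}, and choose $r$ so that
$\E e^{C_1|\delta_j|^2}\le2$. Since $\E|\Gamma-I_m|^2=m(m+1)/D$, Markov's
inequality shows that
\begin{equation}
\Gamma\succeq I_m/4,\qquad \sum_je^{C_1|\delta_j|^2}\le200m
\label{eq:good}
\end{equation}
with probability at least $0.98$. Fix such directions and any $g$ of the form
\eqref{eq:frozen}.

Replace $\zeta$ by $\xi/\sqrt D$ with $\xi\sim N(0,I_D)$. The matrix
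$T=\frac12B^\top\Gamma^{-1}$ satisfies $TT^\top\preceq I_D$ and $BT=I_m/2$. We
may therefore write $\xi=\xi_0+T\eta$, where $\eta\sim N(0,I_m)$ is
independent of $\xi_0$. Condition on $\xi_0$. Then
$x=x_0(z)+\sum_j\eta_jt_j$ for an affine map $x_0$ and fixed vectors $t_j$.
The indicator of unit $j$ is
\[
I_j=\one\{\eta_j+\theta_j+\langle\delta_j,z\rangle>0\},
\]
where the number $\theta_j$ depends on $b_j$ and $\xi_0$.

Let $P$ be the law of $(z,\eta)$. Define $Q$ by keeping $z$ uniform and, given
$z$, drawing the $\eta_j$ independently from the densities that
Lemma~\ref{lem:calibrate} provides for $(\theta_j,\delta_j)$. By part (a) of
that lemma, $\bar x(z)=\E_Q[x\mid z]$ is affine in $z$. Independence gives
\[
\E_Q[(1,x)I_j\mid z]=(1,\bar x(z))\,\E_Q[I_j\mid z]
+(0,t_j)\operatorname{Cov}_Q(\eta_j,I_j\mid z).
\]
After multiplication by $y_z$ and summation over $z$, both terms vanish, again
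by part (a). Hence $G=y_zg(x)$ satisfies $\E_QG=0$.

Given $z$, the variable $G$ is a sum of products of at most two factors from
distinct spaces $\operatorname{span}\{1,\eta_j,I_j,\eta_jI_j\}$.
Lemma~\ref{lem:calibrate}(c) and Lemma~\ref{lem:bonami}, averaged over the
eight values of $z$, give $\E_QG^4\le h^{-C}(\E_QG^2)^2$. A centred variable
that is not identically zero satisfies
\[
Q(G<0)\ge\frac{(\E_Q|G|)^2}{4\,\E_QG^2}\ge\frac{(\E_QG^2)^2}{4\,\E_QG^4}
\]
by the Cauchy--Schwarz and H\"older inequalities. Thus $Q(G\le0)\ge h^C$ in
all cases. On the other hand, Lemma~\ref{lem:calibrate}(b) and \eqref{eq:good}
give
\[
Q(G\le0)^2\le P(G\le0)\,\E_P(dQ/dP)^2\le P(G\le0)\,e^{Ch^2m}.
\]
After averaging over $\xi_0$, the error of $g$ under Gaussian noise is at
least $\gamma^Ce^{-C\gamma^2m}$. This is at least $e^{-Cm}$, because
$m\ge\gamma^{-2}$. For each $z$, the function $g$ reads at most $2m$ linear
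forms of the noise. Lemma~\ref{lem:sphere}, with $M$ a large multiple of $m$,
therefore gives a bound of the same form on the sphere.

The bound holds for every $g$ on the event \eqref{eq:good}. By
Lemma~\ref{lem:sample}, no $g$ fits a random sample with probability at least
$0.97$, jointly over the sample and the directions. Fubini's theorem gives a
fixed sample with the stated property.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The factor $\log n$ in the tangent-margin theory has two separate causes. A
bias-free network pays it to estimate the norm of its input. A network with
random directions pays it because those directions read coordinates that are
irrelevant to the label. Removing one cause leaves the full cost
$\gamma^{-2}\log n$, while removing both gives a size that depends on $\gamma$
alone. In particular, learned directions can save an unbounded factor over
frozen ones, even with one hidden layer and even when the kernel separates the
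data with a fixed margin.

The proofs also address test error. For $m\ge\gamma^{-2}$, the bias-free and
frozen-direction models have worst-case error at least
$\gamma^Ce^{-C\gamma^2m}$, the latter with high probability over the
directions. In these models, width of order $\gamma^{-2}\log(1/\eps)$ is
therefore necessary for any test error $\eps\le\gamma^{C}$. The networks of
Theorem~\ref{thm:bias} have test error zero.

Some questions are not settled here. For one learned hidden layer with biases,
we prove only that the size needed for unrestricted $n$ lies between
$\gamma^{-2}$ and $\gamma^{-3}$. The second layer in Theorem~\ref{thm:approx}
is used to apply the radial gate, and we do not know how to remove it. The
one-layer network is produced by an explicit perceptron procedure, but
Theorem~\ref{thm:approx} is an existence result that counts units and does not
bound their weights. We do not claim that gradient descent finds either
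network. The power of the logarithm has not been optimised, and the two lower
bounds in $n$ use a dimension that grows with $\gamma^{-2}\log n$.

\clearpage
\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Exact balancing of a frozen unit}

Let $z$ range over the eight points \eqref{eq:eight}, and let $h$ be at most a
small absolute constant. Write $\phi$ and $\Phi$ for the standard normal
density and distribution function.

\begin{lemma}[Calibration of one unit]
\label{lem:calibrate}
Let $\theta\in\R$, $\delta\in\R^2$ and
$I_z=\one\{\eta+\theta+\langle\delta,z\rangle>0\}$. There are probability
densities $q_z$ for $\eta$, with expectations $\E_z$, such that:
\begin{enumerate}
\item[(a)] $\E_z\eta$ is linear in $z$, $\sum_zy_z(1,z)\,\E_zI_z=0$ and
$\sum_zy_z\operatorname{Cov}_z(\eta,I_z)=0$;
\item[(b)] $\log\int q_z^2/\phi\le C_1h^2e^{C_1|\delta|^2}$ for an absolute
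constant $C_1$;
\item[(c)] $\|F\|_{L_4(q_z)}\le h^{-C}\|F\|_{L_2(q_z)}$ for all
$F\in\operatorname{span}\{1,\eta,I_z,\eta I_z\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=2\sqrt{\log(1/h)}$ and $t_z=\theta+\langle\delta,z\rangle$, and note
that $|z|\le2$.

\emph{Case 1: $|\delta|\le T/100$ and $|\theta|\ge T+2|\delta|$.} Let $q_z$ be
the normal density conditioned on $|\eta|<T$. The mean is zero and $I_z$ is
the same constant for all $z$, so (a) follows from $\sum_zy_z(1,z)=0$. The
removed mass is at most $2h^2$, which gives (b). On the support $F$ is affine,
so (c) holds with an absolute constant.

\emph{Case 2: $|\delta|\le T/100$ and $|\theta|<T+2|\delta|$.} Put
$P(a)=\Phi(\theta+\langle\delta,a\rangle)$. For $z=a+yha'$, define the target
moments
\[
p_z=P(a)-\frac{yh}2\{P(a')-P(-a')\},\qquad
k_z=\phi(\theta+\langle\delta,a\rangle).
\]
Then $\sum_zy_zk_z=0$ and $\sum_zy_zp_z=0$. Moreover,
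\[
\sum_zy_zp_zz=2h\sum_aP(a)a'-h\sum_a\{P(a')-P(-a')\}a=0,
\]
because the last sum equals $2\sum_aP(a')a=2\sum_aP(a)a'$. For (a) it is thus
enough to arrange $\E_z\eta=0$, $\E_zI_z=p_z$ and $\E_z[\eta I_z]=k_z$.

Under the normal law the last two moments are $\Phi(t_z)$ and $\phi(t_z)$. Let
\[
\Lambda=\exp\{(|\theta|+2|\delta|+1)(2|\delta|+1)\}.
\]
Then $|\delta|\le\Lambda$, and every $t$ with $|t-\theta|\le2|\delta|+1$
satisfies $1+|t|\le\Lambda$ and
$\Lambda^{-1}\le\phi(t)/\phi(\theta)\le\Lambda$. By the mean value theorem,
the discrepancies $d_0=p_z-\Phi(t_z)$ and $d_1=k_z-\phi(t_z)$ obey
\[
|d_0|\le2h\Lambda^2\phi(\theta),\qquad |d_1|\le h\Lambda^3\phi(\theta).
\]
Define $\psi$ to be affine on $(-t_z,-t_z+1]$, with $\int\psi=d_0$ and
$\int\eta\psi=d_1$ over that interval. Define it to be affine on
$[-t_z-1,-t_z]$ with the opposite moments, and zero elsewhere. Solving these
linear equations gives
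\[
\sup|\psi|\le C\{(1+|t_z|)|d_0|+|d_1|\}\le Ch\Lambda^3\phi(\theta).
\]
Hence $|\psi|\le Ch\Lambda^4\phi$ everywhere. For small $h$ we have
$\log\Lambda\le(1.04T+1)(0.02T+1)\le0.03T^2$, so $\Lambda^4\le h^{-1/2}$ and
$|\psi|\le\phi/2$. Therefore $q_z=\phi+\psi$ is a probability density with the
required moments. Furthermore,
\[
\int q_z^2/\phi-1=\int\psi^2/\phi\le Ch^2\Lambda^7\phi(\theta)
\le Ch^2e^{C|\delta|^2},
\]
where the last step uses
$7|\theta|(2|\delta|+1)-\theta^2/2\le C(1+|\delta|^2)$. This proves (b).

For (c), the function $F$ is affine on each side of $-t_z$, and $|t_z|\le2T$.
Let $b$ be the largest absolute value of its four coefficients. Since
$q_z\le3\phi/2$, we have $\|F\|_{L_4(q_z)}\le Cb$. Integration over the two
unit intervals adjacent to $-t_z$ gives
$\|F\|_{L_2(q_z)}^2\ge c\,\phi(2T+1)(1+2T)^{-2}b^2\ge h^Cb^2$.

\emph{Case 3: $|\delta|>T/100$.} For the same $\theta$ and $\delta=0$, the
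preceding cases give a centred density $q\le2\phi$ that does not depend on
$z$. Put $q_z(\eta)=q(\eta+\langle\delta,z\rangle)$. The mean is
$-\langle\delta,z\rangle$, while $\E_zI_z$ and
$\operatorname{Cov}_z(\eta,I_z)$ do not depend on $z$. This gives (a), and (c)
is inherited by translation. Finally,
$\log\int q_z^2/\phi\le\log4+4|\delta|^2$ and
$h^{-2}=e^{T^2/2}\le e^{5000|\delta|^2}$, which gives (b).
\end{proof}The next lemma is a standard form of Bonami's inequality
\citep[Chapters~9--10]{odonnell2014}. We include the induction for
completeness.

\begin{lemma}[Fourth moments of low-degree functions]
\label{lem:bonami}
Let $\eta_1,\ldots,\eta_m$ be independent. For each $j$, let $\mathcal V_j$ be
a finite-dimensional space of functions of $\eta_j$ that contains the
constants and on which $\|F\|_4\le K\|F\|_2$. If $G$ is a sum of products of
at most $p$ factors from distinct $\mathcal V_j$, then
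$\|G\|_4\le(2K)^p\|G\|_2$.
\end{lemma}

\begin{proof}
The cases $m=0$ and $p=0$ are trivial. Otherwise write $G=G_0+G_1$ with
$G_1=\sum_iD_ie_i(\eta_m)$, where the $e_i\in\mathcal V_m$ are centred and
orthonormal. The functions $G_0$ and $D_i$ depend on the other variables and
have degree at most $p$ and $p-1$, respectively. Put $\sigma^2=\sum_iD_i^2$.
Using $4|G_0G_1^3|\le2G_0^2G_1^2+2G_1^4$ and integrating over $\eta_m$,
\[
\E_{\eta_m}G^4\le G_0^4+8G_0^2\sigma^2+3K^4\sigma^4
\le(G_0^2+4K^2\sigma^2)^2 .
\]
Minkowski's inequality and induction on $m$ give
\[
\|G\|_4^2\le\|G_0\|_4^2+4K^2\sum_i\|D_i\|_4^2\le(2K)^{2p}\|G\|_2^2 .
\qedhere
\]
\end{proof}

\section{Comparison of spherical and Gaussian noise}
\label{app:sphere}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
By rotation invariance, we may assume that $A$ depends on the first $M$
coordinates. For $\sqrt D\,\zeta$, their density is proportional to
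$(1-|u|^2/D)^{(D-M-2)/2}$. Its ratio to the standard normal density is
$c_0e^{\psi(u)}$, where $c_0$ is a normalising constant and
\[
\psi(u)=\frac{|u|^2}2+\frac{D-M-2}2\log\Bigl(1-\frac{|u|^2}D\Bigr).
\]
On the ball $|u|^2\le5M$ we have $|\psi|\le CM^2/D\le1/10$. By Markov's
inequality the spherical marginal gives this ball mass at least $4/5$, so
$c_0e^{1/10}\ge4/5$. The density ratio on the ball is therefore at least
$\frac45e^{-1/5}>\frac12$. By Chernoff's bound, the Gaussian mass outside the
ball is at most $(5e^{-4})^{M/2}\le e^{-M}$. Integrating over the part of $A$
inside the ball proves the claim.
\end{proof}

\end{document}
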